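# Tight Error-Dependency Bounds for the Two-Class Naïve Bayes Classifier with Any Number of Binary Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuncheva and Hoare bounded the excess of the Naïve Bayes (NB) error over the Bayes error for two binary features and two equiprobable classes, one of which has independent features. Keeping two classes and exact marginals, we extend their bound to any number of binary features, any priors and dependency in both classes. The constant does not increase and is optimal. The bound uses conditional covariances or Q statistics in general, and ordinary covariances for positively or negatively associated features. We also determine the best constant in the $L_1$ bound for each number of features, and strictly improve the general Kullback–Leibler bound, uniformly in the number of features.

**Keywords**

Pattern recognition; Naïve Bayes classifier; Dependency between features; Classification error; Q statistic; Threshold functions

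## I. Introduction

Let an object be described by $\mathbf x=[x_1,\dots,x_n]^T\in\{0,1\}^n$, $n\ge2$. It comes from class $\omega_1$ or $\omega_2$, with prior probabilities $\pi_1,\pi_2$ and class-conditional probability mass functions (pmfs) $P_1,P_2$. The Bayes classifier maximises $\pi_kP_k(\mathbf x)$ and has error $E_B$. The Naïve Bayes classifier (NB) maximises $\pi_k\hat P_k(\mathbf x)$, where

$$\hat P_k(\mathbf x)=\prod_{j=1}^nP_k(x_j),\tag{1}$$

and has error $E$. We study the loss $\Delta E=E-E_B$. Throughout, all priors and pmf values are positive, NB uses the true priors and marginals, and NB resolves ties in favour of $\omega_1$.

Strong dependency need not produce any loss [3], so the natural question is how large a loss a given amount of dependency permits. Four earlier results are closest to ours.

- For $n=2$, equal priors and independent features in $\omega_2$, Kuncheva and Hoare [11, Theorem 2] proved $\Delta E\le\frac32|C_1|$, where $C_k$ is the covariance of the features in $\omega_k$. They expressed this through Yule's Q and examined larger $n$ experimentally.
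- For $n=2$ and equal priors, $C_1=C_2$ implies $\Delta E=0$ [10].
- For any approximating pmfs, $\Delta E\le\sum_k\pi_k\|P_k-\hat P_k\|_1$ [15]. Ekdahl and Koski [4] study such approximation losses with applications to NB.
- For any approximating model, the Kullback–Leibler divergence $I$ between the true and the model joint distribution satisfies [17]

$$I\ge g(\Delta E),\qquad g(t)=\tfrac12\big[(1+t)\ln(1+t)+(1-t)\ln(1-t)\big].\tag{2}$$

Bound (2) is tight over unrestricted models. Yang et al. [18] refine it when an upper bound on $E_B$ is known. We assume no such knowledge.

We strengthen all four results for two classes and binary features. Theorem 1 multiplies the $L_1$ bound by $R_n/(R_n+1)$, where $R_n$ is the largest weight needed by a threshold function of $n$ variables. This factor is optimal for every $n$, and the bound allows the dependencies of the two classes to cancel. Theorem 2 removes the restrictions of [11] on the number of features, the priors and class $\omega_2$, with an optimal constant. Theorem 3 adds to (2) a term of order $(\Delta E)^2$ which does not depend on $n$. Its constants are not claimed to be optimal.

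Section II contains the two tight bounds. Section III treats correlation and information measures, and Section IV concludes.

## II. Error-dependency relationship for two classes and $n$ binary features

### A. Dependencies between features

For two binary features with probabilities $a,b,c,d$ at $00,01,10,11$, the covariance, the Q statistic and Yule's coefficient of colligation [19] are

$$C=ad-bc,\qquad Q=\frac{ad-bc}{ad+bc},\qquad Y=\frac{\sqrt{ad}-\sqrt{bc}}{\sqrt{ad}+\sqrt{bc}}=\frac{Q}{1+\sqrt{1-Q^2}}.$$

Since $C=Y(\sqrt{ad}+\sqrt{bc})^2$ and $\sqrt{ad}+\sqrt{bc}\le\frac12$,

$$|C|\le|Y|/4.\tag{3}$$

Now take $n$ features and fix a class $\omega_k$. Write $\mathbf x_{<j}=(x_1,\dots,x_{j-1})$. For $i<j$, let $C_{ij}$ and $Y_{ij}$ be the coefficients of $(x_i,x_j)$ *conditional on* $\mathbf x_{<i}$. Define

$$\gamma_j=\max_{0\le u\le1}\operatorname{Cov}\big(u(\mathbf x_{<j}),x_j\big)=\tfrac12\,\mathbb E\big|\mathbb E[x_j\mid\mathbf x_{<j}]-\mathbb Ex_j\big|,\qquad \Gamma_k=\sum_{j=2}^n\gamma_j.\tag{4}$$

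The maximum is over functions $u$, and is attained by the indicator of $\mathbb E[x_j\mid\mathbf x_{<j}]>\mathbb Ex_j$. Replacing $u$ by $1-u$ shows that $\gamma_j$ also bounds the absolute covariance. The features may be ordered in any way, separately for each class.

If $x_j$ depends on $\mathbf x_{<j}$ only through one feature $x_i$, then $\gamma_j=|\operatorname{Cov}(x_i,x_j)|$. Thus $\Gamma_k=|C_k|$ for $n=2$. For a dependency tree, with parents ordered before children, $\Gamma_k$ is the sum of the absolute covariances along the edges.

The features are *positively associated* if any two nondecreasing functions of them have nonnegative covariance [5]. They are *negatively associated* if nondecreasing functions of disjoint sets of features have nonpositive covariance [9].

**Lemma 1.** In every class,

$$\Gamma_k\le\sum_{i<j}\mathbb E|C_{ij}|\le\frac14\sum_{i<j}\mathbb E|Y_{ij}|.$$

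If the features are positively or negatively associated, then also $\Gamma_k\le\sum_{i<j}|\operatorname{Cov}(x_i,x_j)|$.

*Proof.* Let $u=u(\mathbf x_{<j})\in[0,1]$. As $x_i$ is binary,

$$\mathbb E[u\mid\mathbf x_{<i},x_i]-\mathbb E[u\mid\mathbf x_{<i}]=\beta_i(\mathbf x_{<i})\,\big(x_i-\mathbb E[x_i\mid\mathbf x_{<i}]\big),\qquad|\beta_i|\le1.$$

Multiply by $x_j$, take expectations and sum over $i<j$. This gives $\operatorname{Cov}(u,x_j)=\sum_{i<j}\mathbb E[\beta_iC_{ij}]$, and the first claim follows with (3).

For the second claim we use the comparison device of Newman [14]. Both functions $x_1+\dots+x_{j-1}\pm u$ are nondecreasing. Take the covariance with $x_j$, choosing the minus sign under positive association and the plus sign under negative association. In either case $\operatorname{Cov}(u,x_j)\le\sum_{i<j}|\operatorname{Cov}(x_i,x_j)|$. ∎

### B. Bayes error

Code $\omega_1$ as $+1$ and $\omega_2$ as $-1$, and put $f=\pi_1P_1-\pi_2P_2$. Sums without limits run over $\{0,1\}^n$. A rule $h:\{0,1\}^n\to\{\pm1\}$ has error $\frac12-\frac12\sum hf$. The Bayes rule is $h^*=\operatorname{sign}f$, where $\operatorname{sign}0=1$, and $E_B=\frac12-\frac12\|f\|_1$.

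### C. Naïve Bayes error

The NB rule is $h=\operatorname{sign}\hat f$, where $\hat f=\pi_1\hat P_1-\pi_2\hat P_2$. The function $\ln(\pi_1\hat P_1/\pi_2\hat P_2)$ is affine in $\mathbf x$ [12]. After adding a small positive constant to it, we see that $h$ is a *threshold function*: the sign of an affine function $L$ with no zero on $\{0,1\}^n$.

Put

$$r_k=P_k-\hat P_k,\qquad r=\pi_1r_1-\pi_2r_2=f-\hat f,\qquad\varphi=\tfrac12(h^*-h).$$

The function $\varphi$ equals $-h$ where the two rules disagree, and $0$ elsewhere. Hence $\varphi\hat f\le0$. With $t_+=\max\{t,0\}$,

$$\Delta E=\sum(-hf)_+=\sum\varphi f\le\sum\varphi r\le\sum(-hr)_+.\tag{5}$$

Since $P_k$ and $\hat P_k$ have the same marginals,

$$\sum r_kL=0\quad\text{for every affine }L.\tag{6}$$

### D. Problems where dependency is most harmful

Our lower bounds use the following construction.

**Lemma 2.** Fix $P_1$. Let $L$ be affine, with no zero on $\{0,1\}^n$ and with $\sum\hat P_1L=0$. Take equal priors and $P_2\propto\hat P_1e^{-\eta L}$. Then the features are independent in $\omega_2$, and NB is $h=\operatorname{sign}L$ for small $\eta>0$. Moreover, $\Delta E\to\frac12\sum(-hr_1)_+$ as $\eta\downarrow0$.

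*Proof.* The pmf $P_2$ is a product, and

$$\ln(\hat P_1/P_2)=\eta L+\ln\sum\hat P_1e^{-\eta L}=\eta L+O(\eta^2).$$

This identifies NB. Finally $f\to r_1/2$, and the first equality in (5) applies. ∎

**Example 1.** Take $n=2$, equal priors and $0<Y<1$. Let $P_1$ equal $(1+Y)/4$ at $00,11$ and $(1-Y)/4$ at $01,10$. Its coefficient of colligation is $Y$, and $C_1=Y/4$. In $\omega_2$ let the features be independent with means $\frac12+\eta$. NB chooses $\omega_2$ only at $11$. For small $\eta>0$, the Bayes rule chooses $\omega_2$ exactly at $01$ and $10$. Hence $\Delta E\to3Y/8$ as $\eta\downarrow0$.

### E. Two tight bounds on the NB error

Define the *weight* of a threshold function $h$, and the largest weight in $n$ variables, by

$$R(h)=\min\Big\{\max_{\mathbf x}|L(\mathbf x)|:\ L\text{ affine},\ hL\ge1\text{ on }\{0,1\}^n\Big\},\qquad R_n=\max_hR(h).$$

If $L=w_0+\sum_iw_iz_i$ with $z_i=2x_i-1$, then $\max|L|=\sum_{i=0}^n|w_i|$.

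**Theorem 1.** For two classes, $n\ge2$ binary features and any priors, the NB rule $h$ satisfies

$$\Delta E\le\frac{R(h)}{R(h)+1}\,\|r\|_1\le\frac{R_n}{R_n+1}\,\big\|\pi_1(P_1-\hat P_1)-\pi_2(P_2-\hat P_2)\big\|_1.\tag{7}$$

For every $n$, the constant $R_n/(R_n+1)$ is the smallest possible, even for equal priors and independent features in $\omega_2$. Moreover, $R_2=3$, $R_3=5$ and $R_n=n^{(1/2+o(1))n}$.

*Proof. The bound.* Choose $L$ with $1\le hL\le R(h)$. Put $A_+=\sum(hr)_+$ and $A_-=\sum(-hr)_+$, so that $A_++A_-=\|r\|_1$. By (6),

$$0=\sum(hr)(hL)\le R(h)A_+-A_-.\tag{8}$$

Therefore $A_-\le\frac{R(h)}{R(h)+1}\|r\|_1$, and (5) gives (7).

*Small $n$.* Let $\mathbf e_i$ be the unit vectors. Every affine $L$ satisfies

$$L(\mathbf 0)=\sum_{i=1}^nL(\mathbf 1-\mathbf e_i)-(n-1)L(\mathbf 1).$$

Applying this to the threshold function which is positive only at $\mathbf 1$ gives $R_n\ge2n-1$.

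For $n=3$, introduce $z_0=\pm1$ and consider $\operatorname{sign}\sum_{i=0}^3w_iz_i$. After permutations and sign changes, $w_0\ge w_1\ge w_2\ge w_3\ge0$. For $z_0=1$, only the signs of $w_0-w_1-w_2\pm w_3$ are undetermined. The three possible cases are represented by $(1,0,0,0)$, $(2,1,1,1)$ and $(1,1,1,0)$. These forms take odd integer values, so $R_3\le5$. For $n=2$ the same argument leaves $(1,0,0)$ and $(1,1,1)$, so $R_2\le3$.

*Tightness.* Choose $h$ with $R(h)=R_n$, and let $\beta=\min_L\max|h-L|$, the minimum being over affine $L$. If $\beta<1$, a minimiser divided by $1-\beta$ shows that $R_n\le(1+\beta)/(1-\beta)$. In all cases, therefore, $\beta\ge(R_n-1)/(R_n+1)>0$.

By the duality of the $L_1$ and maximum norms, there is a function $\rho$, orthogonal to all affine functions, with $\|\rho\|_1=1$ and $\sum h\rho=-\beta$. Hence

$$\sum(-h\rho)_+=\frac{1+\beta}2\ge\frac{R_n}{R_n+1}.$$

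As $R(h)>1$, $h$ is not constant. An affine $L$ representing $h$ therefore vanishes at some $\mathbf p\in(0,1)^n$. Let $\mu$ be the product pmf with mean $\mathbf p$, and let $P_1=\mu+\epsilon\rho$ with $\epsilon>0$ small. Then $\hat P_1=\mu$. In the problems of Lemma 2 we have $\|r\|_1=\epsilon/2$, and $\Delta E/\|r\|_1$ tends to $(1+\beta)/2$.

*Growth of $R_n$.* This is the classical growth rate of threshold weights [13], [8], [1]. We repeat the argument because our weights are real.

The polyhedron $\{w:hL\ge1\}$ has a vertex, which solves a nonsingular system of order $n+1$ with all entries and right-hand sides $\pm1$. Cramer's rule and Hadamard's inequality give $R_n\le(n+1)^{(n+3)/2}$.

Alon and Vũ [1] proved that there are invertible $n\times n$ zero-one matrices $B$ whose inverse has an entry of modulus $n^{(1/2+o(1))n}$. Suppose it lies in row $i$ of $B^{-1}$, and call this row $(v_1,\dots,v_n)$. The rows $\mathbf b_j$ of $B$, together with $\mathbf 0$, are affinely independent. So some threshold function has $h(\mathbf b_j)=\operatorname{sign}v_j$ for all $j$, and $h(\mathbf 0)=-\operatorname{sign}\sum_jv_j$. If $hL\ge1$, the coefficient of $x_i$ in $L$ is

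$$\sum_jv_j\big(L(\mathbf b_j)-L(\mathbf 0)\big)\ge\sum_j|v_j|.$$

This coefficient is at most $2\max|L|$, which proves the lower bound. ∎

For $n=2$ we have $r=(\pi_1C_1-\pi_2C_2)(-1)^{x_1+x_2}$, and (7) becomes

$$\Delta E\le3\,|\pi_1C_1-\pi_2C_2|.\tag{9}$$

This contains both the bound of [11] and the optimality condition of [10].

If $r\ne0$, then (8) forces $A_+>0$, so $hf>0$ at some point. Thus, with our fixed tie rule, NB never disagrees with the Bayes rule everywhere. The "three out of four" theorem [11, Theorem 1] therefore needs no independence in $\omega_2$.

The factor in (7) tends to 1 as $n$ grows. When dependency is measured by covariances, however, the constant of (9) holds in every dimension.

**Theorem 2.** For two classes, $n\ge2$ binary features, any priors and any dependencies,

$$\Delta E\le3(\pi_1\Gamma_1+\pi_2\Gamma_2)\le3\sum_{k=1}^2\pi_k\sum_{i<j}\mathbb E_k|C_{ij}|\le\frac34\sum_{k=1}^2\pi_k\sum_{i<j}\mathbb E_k|Y_{ij}|,\tag{10}$$

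where the subscript $k$ indicates that all quantities are computed in $\omega_k$. If in each class the features are positively or negatively associated, then

$$\Delta E\le3\sum_{k=1}^2\pi_k\sum_{i<j}|\operatorname{Cov}_k(x_i,x_j)|.\tag{11}$$

For every $n$, the constant in each of these bounds on $\Delta E$ is the smallest possible, even for equal priors and independent features in $\omega_2$.

*Proof.* Fix $j\ge2$. For $\mathbf u,\mathbf u'\in\{0,1\}^{j-1}$ and $\mathbf v\in\{0,1\}^{n-j}$ we claim that

$$\varphi(\mathbf u,1,\mathbf v)-\varphi(\mathbf u,0,\mathbf v)-\varphi(\mathbf u',1,\mathbf v)+\varphi(\mathbf u',0,\mathbf v)\le3.\tag{12}$$

The left side is an integer not exceeding 4. The value 4 requires $h=-1$ at the first and last points and $h=1$ at the other two. This is impossible, because an affine $L$ representing $h$ has the same sum over both pairs. (This property of threshold functions is known as 2-asummability [13].)

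Now fix a class $\omega_k$. Let $\nu_j$ be the joint pmf of $x_1,\dots,x_j$ multiplied by the marginal pmfs of the remaining features. Then $\nu_1=\hat P_k$ and $\nu_n=P_k$. Let $D_j(\mathbf u)$ be the mean of $\varphi(\mathbf u,1,\mathbf v)-\varphi(\mathbf u,0,\mathbf v)$ when $\mathbf v$ is drawn from the product of the last $n-j$ marginals.

The pair $(\mathbf x_{<j},\mathbf v)$ has the same distribution under $\nu_j$ and $\nu_{j-1}$. Under both, $\mathbf v$ is independent of the first $j$ features, and under $\nu_{j-1}$ the feature $x_j$ is independent of all the others. Since $\varphi$ is affine in the single variable $x_j$,

$$\sum\varphi\,(\nu_j-\nu_{j-1})=\operatorname{Cov}_k\big(D_j(\mathbf x_{<j}),x_j\big).$$

By (12), $\max D_j-\min D_j\le3$. So $D_j$ is a constant plus three times a function with values in $[0,1]$, and the covariance has modulus at most $3\gamma_j$. Summing over $j$ gives $|\sum\varphi r_k|\le3\Gamma_k$. Now (5) and Lemma 1 yield (10) and (11).

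*Tightness of (10).* Add to Example 1, in both classes, $n-2$ fair binary features independent of each other and of $x_1,x_2$. All three bounds in (10) equal $3Y/8$, which is the limit of $\Delta E$.

*Tightness of (11).* We show that the bound is approached with any prescribed nonnegative pattern of covariances. Take $t_{ij}=t_{ji}\ge0$ with $t=\sum_{i<j}t_{ij}>0$. Let $\xi_i$ and $\xi_{ij}=\xi_{ji}$ be independent binary variables with means $\epsilon$ and $\epsilon t_{ij}$. In $\omega_1$ put

$$x_i=\max\big\{\xi_i,\ \max_{j\ne i}\xi_{ij}\big\}.$$

Nondecreasing functions of independent variables are positively associated [5]. Up to $O(\epsilon^2)$,

$$\operatorname{Cov}_1(x_i,x_j)=\epsilon t_{ij},\quad r_1(\mathbf 0)=\epsilon t,\quad r_1(\mathbf e_i)=-\epsilon\sum_{j\ne i}t_{ij},\quad r_1(\mathbf e_i+\mathbf e_j)=\epsilon t_{ij},$$

and $r_1=0$ elsewhere. Apply Lemma 2 with $L=\sum_i(x_i-\mathbb E_1x_i)$. For small $\epsilon$, this function is negative at $\mathbf 0$ and positive at all other points. The limiting loss is $\frac12(\epsilon t+2\epsilon t)+O(\epsilon^2)$. The right side of (11) is $\frac32\epsilon t+O(\epsilon^2)$, so the ratio tends to 1. ∎

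We add three comments.

- *The worst case for a given Q.* Take $n=2$, equal priors and independent features in $\omega_2$. By (10) and Example 1, with one feature complemented if $Q_1<0$, the supremum of $\Delta E$ given the Q statistic $Q_1$ of $\omega_1$ is exactly
$$\frac{3|Q_1|}{8\big(1+\sqrt{1-Q_1^2}\big)}.$$
This is the upper boundary of the region sampled in [11, Fig. 1(a)].

- *Bound (11) fails for unrestricted pmfs.* Take equal priors and $P_{1,2}=\frac18\big(1\pm t(-1)^{x_1+x_2+x_3}\big)$, $0<t<1$. All ordinary pairwise covariances and Q statistics vanish in both classes, yet $\Delta E=t/2$.

- *With three or more classes the constant is 4.* Let $\varphi_k$ be the indicator that the Bayes rule chooses $\omega_k$ minus the indicator that NB does. As in (5), $\Delta E\le\sum_k\pi_k\sum\varphi_kr_k$. Inequality (12) holds trivially for $\varphi_k$ with 4 in place of 3, so $\Delta E\le4\sum_k\pi_k\Gamma_k$. To see that 4 is needed, add to Example 1 a third class with independent features of mean $\frac12-\eta$, and take equal priors. NB then errs at all four points, and $\Delta E\to Y/3=4\pi_1\Gamma_1$.

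## III. Correlation and information bounds for multiple binary features

### A. Measuring dependencies for multiple binary features

Two measures which do not depend on the order of the features are

$$\chi_k^2=\sum\frac{r_k^2}{\hat P_k},\qquad I_k=\sum P_k\ln\frac{P_k}{\hat P_k}.$$

For $n=2$, $\chi_k$ is the absolute correlation. In general, $\chi_k^2$ is the sum of the squared correlations of orders two and above in Bahadur's expansion [2]. By the chain rule, $I_k$ is the sum over $i<j$ of the mutual information of $x_i$ and $x_j$ given $\mathbf x_{<i}$. The divergence in (2) is $I=\pi_1I_1+\pi_2I_2$.

The general $L_1$ bound and the Cauchy–Schwarz inequality give $\Delta E\le\pi_1\chi_1+\pi_2\chi_2$. By Theorem 1, the $L_1$ bound cannot be improved by a factor independent of $n$. We now show that the $\chi$ bound and (2) can.

### B. Bounds which are uniform in the number of features

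We need to know that a threshold function has a substantial affine part. For the uniform pmf, the next lemma is due to Gotsman and Linial [7], with the better constant $1/2$; see [6] for a recent improvement. Here the marginals must be arbitrary. Random partitions of the variables were used for threshold functions by Peres [16].

**Lemma 3.** For every positive product pmf $\mu$ and every threshold function $h$, there is an affine $L$ with $\mathbb E_\mu(h-L)^2\le2/3$.

*Proof.* Replacing $h$ by $-h$ if necessary, assume $p=\mu(h=1)\le\frac12$. The products of standardised features over subsets $T\subseteq\{1,\dots,n\}$ form an orthonormal basis. Let $c_T$ be the coefficients of $(1+h)/2$ in this basis. For a set $S$ of features, let $J(S)$ be the sum of $c_T^2$ over all $T$ meeting both $S$ and its complement.

Write $h=\operatorname{sign}(U+V)$, where $U$ depends on the features in $S$ and $V$ on the others. Realise $U$ and $V$, in distribution, as nonincreasing functions of independent uniform variables $s,t\in[0,1]$. The event $U+V>0$ becomes a set $H$ of area $p$ in the unit square. Its sections are intervals starting at 0, of lengths $\alpha(s)$ and $\beta(t)$. These lengths are distributed as the conditional probabilities of $h=1$ given each group of features. By Parseval's identity,

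$$J(S)=p-\int_0^1\alpha^2-\int_0^1\beta^2+p^2=p+p^2-2\iint_H(s+t)\,ds\,dt.$$

Among sets of area $p$, the last integral is smallest for the triangle $s+t\le\tau$, where $\tau=\sqrt{2p}\le1$. There it equals $\tau^3/3$. Hence

$$J(S)\le\frac{\tau^2}2+\frac{\tau^4}4-\frac{2\tau^3}3\le\frac1{12},$$

because this polynomial has derivative $\tau(1-\tau)^2\ge0$.

Choose $S$ uniformly at random. A set $T$ with $|T|\ge2$ meets both parts with probability at least $\frac12$, so $\sum_{|T|\ge2}c_T^2\le\frac16$. The squared distance of $h$ from the affine functions is four times this sum. ∎

**Theorem 3.** Let $\kappa=\frac12\big(1+\sqrt{2/3}\big)<0.909$. For two classes, $n\ge2$ binary features, any priors and any dependencies,

$$\Delta E\le\kappa\,(\pi_1\chi_1+\pi_2\chi_2),\tag{13}$$

$$I\ge g(\Delta E)+\frac{(\Delta E)^2}{12(1+\Delta E)(1+3\Delta E)}.\tag{14}$$

No constant below $0.775$ can replace $\kappa$ in (13) for all $n$.

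*Proof.* Put $\varphi_1=\varphi$ and $\varphi_2=-\varphi$. Fix $k$, and let $\mathbb E$ denote expectation under $\hat P_k$. Take the orthogonal decomposition

$$\varphi_k=M_k+\ell+\rho,\qquad M_k=\mathbb E\varphi_k,\qquad \ell=\sum_{i=1}^n\ell_i,\qquad\ell_i=\mathbb E[\varphi_k\mid x_i]-M_k.$$

Here $M_k+\ell$ is the projection of $\varphi_k$ onto the affine functions. Since $\varphi=(h^*-h)/2$ and $h^*$ has norm 1, Lemma 3 and the triangle inequality give $\mathbb E\rho^2\le\kappa^2$. By (6) and the Cauchy–Schwarz inequality,

$$\sum\varphi_kr_k=\sum\rho\,r_k\le\kappa\chi_k.$$

Together with (5), this proves (13).

*Proof of (14).* Write $\Delta=\Delta E$. As $E_B>0$, we have $\Delta<1$, and we may assume $\Delta>0$. Put $w=\mathbb E\ell^2\le1$ and $\delta=\hat P_k(\varphi=0)$. From $1-\delta=M_k^2+w+\mathbb E\rho^2$ we obtain

$$\delta+w+M_k^2\ge1-\kappa^2>\tfrac16.\tag{15}$$

Set

$$\lambda=\operatorname{artanh}\Delta,\qquad\theta=\frac{\Delta}{1+3\Delta}\le\frac14,\qquad F=1+\Delta\varphi_k-\frac{\Delta^2}2(1-\varphi_k^2).$$

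Checking the three values of $\varphi_k$ shows that $e^{\lambda\varphi_k}\le F\cosh\lambda$ and $0<F\le1+\Delta$.

By Jensen's inequality, $I_k\ge\sum P_kG-\ln\mathbb Ee^G$ for every function $G$. Take $G=\lambda\varphi_k-\theta\ell$. Since $\sum P_k\ell=0$ by (6),

$$I_k\ge\lambda\sum P_k\varphi_k-\ln\cosh\lambda-\ln Z,\qquad Z=\mathbb E\big[Fe^{-\theta\ell}\big].\tag{16}$$

We next bound $Z$. The $\ell_i$ are independent and centred, with $|\ell_i|\le2$. For $|t|\le2\theta$, the exponential series gives $e^t\le1+t+t^2/(2(1-2\theta/3))$. Therefore

$$\mathbb Ee^{-\theta\ell}\le e^y,\qquad y=\frac{\theta^2w}{2(1-2\theta/3)}\le\frac\theta3,\qquad e^y-1\le\frac y{1-y}\le\frac{\theta^2w}{2(1-\theta)}.$$

As $(1+\Delta)\theta=\Delta(1-2\theta)\le\Delta(1-\theta)^2$, it follows that

$$\mathbb E\big[F(e^{-\theta\ell}-1+\theta\ell)\big]\le(1+\Delta)\big(\mathbb Ee^{-\theta\ell}-1\big)\le\tfrac12\Delta\theta(1-\theta)w.\tag{17}$$

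The Cauchy–Schwarz inequality also gives

$$\mathbb E\big[F(1-\theta\ell)\big]\le1+\Delta M_k-\tfrac12\Delta^2\delta-\Delta\theta w+\tfrac12\Delta^2\theta\sqrt{\delta w}.\tag{18}$$

The last term is at most $\frac12\Delta\theta^2w+\frac18\Delta^3\delta$. Adding (17) and (18), and using $\Delta(1-\Delta/4)\ge\theta$, we get

$$Z\le1+\Delta M_k-\tfrac12\Delta\theta(\delta+w).$$

For $|t|\le\Delta$ we have $\ln(1+t)\le t-t^2/(2(1+\Delta))$. Concavity of the logarithm, $\theta\le\Delta$ and (15) now give

$$\ln Z\le\ln(1+\Delta M_k)-\frac{\Delta\theta(\delta+w)}{2(1+\Delta)}\le\Delta M_k-\frac{\Delta\theta(\delta+w+M_k^2)}{2(1+\Delta)}\le\Delta M_k-\frac{\Delta\theta}{12(1+\Delta)}.$$

Insert this in (16) and average with the weights $\pi_k$. Inequality (14) follows from

$$\sum_k\pi_k\sum P_k\varphi_k=\Delta,\qquad\sum_k\pi_kM_k=\sum\varphi\hat f\le0,\qquad\lambda\Delta-\ln\cosh\lambda=g(\Delta).$$

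*The lower bound $0.775$.* Let $n$ be odd, and let $\mathbb E$ now refer to the uniform pmf $\mu$. Put $L=n^{-1/2}\sum_i(2x_i-1)$ and $h=\operatorname{sign}L$. Let $\psi$ equal $h$ where $|L|\le1.2$ and $0$ elsewhere. By symmetry, $\sigma=\psi-\mathbb E[\psi L]\,L$ is orthogonal to the affine functions.

Take $P_1=\mu(1-\epsilon\sigma)$ with $\epsilon>0$ small, and apply Lemma 2. The limiting loss is

$$\tfrac\epsilon2\,\mathbb E(h\sigma)_+\ge\tfrac\epsilon2\,\mathbb E[\psi\sigma]=\tfrac\epsilon2\,\mathbb E\sigma^2,$$

whereas $\pi_1\chi_1+\pi_2\chi_2=\frac\epsilon2(\mathbb E\sigma^2)^{1/2}$. Let $\Phi$ be the standard normal distribution function. By the central limit theorem, as $n\to\infty$,

$$\mathbb E\sigma^2=\mathbb E\psi^2-(\mathbb E\psi L)^2\to2\Phi(1.2)-1-\frac2\pi\big(1-e^{-0.72}\big)^2>0.602>0.775^2.\qquad∎$$

The added term in (14) has the right order. In Example 1, $I=g(Y)/2$ and $\Delta E\to3Y/8$, so $I=O((\Delta E)^2)$ for small $Y$.

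## IV. Conclusions

For two classes and binary features, the bound of Kuncheva and Hoare is the first case of an inequality which holds with the same optimal constant in every dimension, for all priors and with dependency in both classes. Ordinary pairwise covariances suffice for associated features and for dependency trees. They do not suffice in general, whereas conditional covariances or conditional Q statistics always do.

The advantage of NB over an arbitrary approximating model depends on how dependency is measured. For the $L_1$ distance it is exactly the factor $R_n/(R_n+1)$, which equals $3/4$ for two features and $5/6$ for three, and tends to 1. For the correlation and information measures it persists in all dimensions. The best constant in (13) lies between $0.775$ and $0.909$. Its exact value and the exact form of (14) remain open.
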